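\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bC{\mathbb{C}}
\def\bZ{\mathbb{Z}}
\def\bQ{\mathbb{Q}}
\def\bE{\mathbb{E}}
\def\bM{\mathbb{M}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\ffi{\varphi}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\ot{\,\overline\otimes\,}

\begin{document}

\centerline{\LARGE Quantum R\'enyi divergences and}
\medskip
\centerline{\LARGE the rigidity of state discrimination}
\medskip
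\centerline{\LARGE in a non-injective factor}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We construct a non-injective II$_1$ factor and a finite family of normal states, whose densities
generate it, that is robustly determined by finitely many R\'enyi divergences. One may use either
the pairwise standard divergences of order $1/2$, or the sandwiched divergences of order $2$ of
the pairwise averages with respect to one fixed member. If normal states on any von Neumann
algebra reproduce the corresponding trace quantities up to $\eps$, then channels convert each
family into the other with error $O(\eps^{1/4})$. For small $\eps$, no such states exist on an
injective von Neumann algebra or on a nuclear $C^*$-algebra.

The proof rests on a stability theorem for the fundamental groups of finite, type-preserving
simplicial quotients of irreducible affine buildings of dimension at least $6$ and of sufficiently
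large constant thickness. Their approximate projective representations in tracial von Neumann
algebras are close to exact ones in an amplification, with a linear bound in the $2$-norm. As a
by-product, the Deligne-type central extensions of certain lattices in $\mathrm{Sp}_{12}(\bQ_p)$
are not hyperlinear for large $p$. No complexity theory is used.
\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec-1}

The R\'enyi divergences of two quantum states describe the exponential behaviour of the error
probabilities when many copies of the states are to be told apart. The standard (Petz-type)
divergences of order below $1$ govern the direct domain \cite{JOPS}, and the sandwiched
divergences of order above $1$ govern the strong converse domain \cite{MO}. Hiai and Mosonyi
\cite{HM} carried the second statement over to injective von Neumann algebras and nuclear
$C^*$-algebras by finite-dimensional approximation, which they proposed as a general way of
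lifting results from matrices. Injectivity has since been removed, for the strong converse exponent
when one state is dominated by a multiple of the other \cite{JL}, and for the regularized measured
divergences of order above $1$ \cite{HMT}. Junge and LaRacuente \cite{JL} asked where, if
anywhere, information theory distinguishes injective algebras from the others.

One place to look is the inverse problem of recovering a family of states from its divergences.
For finitely many probability measures, convergence of the Hellinger transforms, which are
multivariate R\'enyi quantities, implies convergence in Le Cam's distance \cite{LC}.
Gu\c t\u a and Jen\v cov\'a \cite{GJ} obtained a quantum version under additional assumptions,
and Galke, van Luijk and Wilming \cite{GLW} studied whether equality of R\'enyi divergences
implies interconvertibility. In the tracial setting, robust statements of this kind have been tied
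to injectivity. If a tuple of operators generates a Connes embeddable algebra, then convergence
of moments to those of the tuple forces Wasserstein convergence exactly when the algebra is
injective \cite{GJNS}; see also \cite{AK}. Non-embeddable algebras exist by the theorem
$\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, but that theorem does not provide any uniqueness.
To our knowledge, no non-injective algebra with such a rigidity property was known.

We show that one exists, and that finitely many R\'enyi divergences suffice to recognize it.
Theorem \ref{T-main} concerns a non-injective II$_1$ factor $\M$ and states
$\rho_0,\dots,\rho_n$ whose densities generate $\M$. Suppose that normal states
$\sigma_0,\dots,\sigma_n$ on an arbitrary von Neumann algebra reproduce, up to $\eps$, one of
the two lists
\[
Q_{1/2}(\rho_i\|\rho_j)\qquad\text{or}\qquad
Q_2^*\Bigl({\rho_i+\rho_j\over2}\,\Big\|\,\rho_0\Bigr),\qquad0\le i,j\le n.
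\]
Then the two families are at Le Cam distance $O(\eps^{1/4})$. For small $\eps$ the algebra
carrying the $\sigma_j$ cannot be injective. Thus these numbers lie beyond the reach of
finite-dimensional approximation, and yet they determine the states up to channels.

The main step is Theorem \ref{T-stab}. Let $\Gamma$ be the fundamental group of a finite,
type-preserving simplicial quotient of an irreducible affine building of dimension at least $6$,
in which all panels have the same, sufficiently large, thickness. We prove that $\Gamma$ is
flexibly Hilbert--Schmidt stable in the sense of \cite{BL}, with a linear rate, in all tracial
von Neumann algebras and for projective representations as well. The factor $\M$ is built from
twisted group algebras of a lattice in $\mathrm{Sp}_{12}(\bQ_p)$ with $p$ large.

The closest earlier result is that of De Chiffre, Glebsky, Lubotzky and Thom \cite{DGLT}, who
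proved stability of such lattices for the \emph{unnormalized} Hilbert--Schmidt norm. We use their
examples and their scheme of repeatedly halving the defect. With a normalized trace the defect
may be large on a small subspace, and then their linearization does not apply. It is known
that flexible stability of suitable higher rank lattices would yield non-sofic or non-hyperlinear
groups \cite{BB,Do,GT}, and the relation between stability and high-dimensional expansion was
developed in \cite{DM,CL}. Corollary \ref{C-hyp} accordingly gives a finitely presented
non-hyperlinear group. We claim no priority for the bare existence of such groups.

Several ingredients of the proof are borrowed. Averaging over cones in a spherical building goes
back to Gromov and \cite{LMM}, the dilation by averaging to \cite{GH}, and the separation of
heavy and light parts to \cite{KKL,EK}. The random spectral cut-off is due to Connes \cite{Co}.
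What we add is the observation that, after the connection has been rebuilt from cones, the
operator measuring the proportion of light neighbours is almost parallel. The heavy part can
therefore be split off at a cost much smaller than the original defect.

Section \ref{Sec-2} fixes notation. Section \ref{Sec-3} proves the stability theorem, and
Section \ref{Sec-4} applies it to state discrimination. The facts about buildings that we need
are collected in Appendix \ref{Sec-A}.

\section{R\'enyi divergences and the Le Cam distance}\label{Sec-2}

For a von Neumann algebra $\N$, let $L^p(\N)$ be Haagerup's $L^p$-spaces, and let
$h_\sigma\in L^1(\N)$ be the density of $\sigma\in\N_*^+$; see \cite[Sec.~2]{HM}. The
\emph{standard R\'enyi divergence} of order $1/2$ is $D_{1/2}=-2\log Q_{1/2}$, where
\[
Q_{1/2}(\rho\|\sigma):=\tr\bigl(h_\rho^{1/2}h_\sigma^{1/2}\bigr).
\]
The \emph{sandwiched R\'enyi divergence} of order $2$ is $D_2^*=\log Q_2^*$, where
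\begin{align}\label{F-Q2}
Q_2^*(\rho\|\sigma):=\|a\|_2^2\quad\text{if}\quad
h_\rho=h_\sigma^{1/4}ah_\sigma^{1/4},\quad a\in s(\sigma)L^2(\N)s(\sigma),
\end{align}
and $Q_2^*(\rho\|\sigma):=+\infty$ if there is no such $a$. When $a$ exists, it is unique and
positive \cite{Je}. In the cases treated in \cite{HM,JL}, $D_2^*$ is the generalized $1/2$-cutoff
rate of the strong converse problem. For states on a $C^*$-algebra, both quantities are defined
through the normal extensions to the bidual \cite[Sec.~4]{HM}.

\begin{definition}\rm
A \emph{channel} is a normal unital completely positive map. The \emph{Le Cam distance}
$\Delta(\rho,\sigma)$ of families $\rho=(\rho_j)_{j=0}^n$ in $\M_*^+$ and
$\sigma=(\sigma_j)_{j=0}^n$ in $\N_*^+$ is the infimum of all $\delta$ for which there are
channels $\Psi:\N\to\M$ and $\Psi':\M\to\N$ with
\[
\|\rho_j\circ\Psi-\sigma_j\|\le\delta,\qquad\|\sigma_j\circ\Psi'-\rho_j\|\le\delta,
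\qquad0\le j\le n.
\]
\end{definition}

This distance satisfies the triangle inequality, and it is at most $\max_j\|\rho_j-\sigma_j\|$
when $\M=\N$. A family is at distance $0$ from its restriction to a corner containing all the
supports. The same holds for its restriction to the range of a normal conditional expectation
that preserves every member.

We will use two known inequalities for $a,b\in L^2(\N)_+$. The first is
\begin{align}\label{F-PS}
\|a^{1/2}-b^{1/2}\|_4^2\le\|a-b\|_2;
\end{align}
see Kosaki's appendix to \cite{HN}. The second, for the $L^2$-space of a trace, is Connes'
inequality \cite{Co}
\begin{align}\label{F-Co}
\int_0^\infty\bigl\|1_{(t,\infty)}(a^2)-1_{(t,\infty)}(b^2)\bigr\|_2^2\,dt
\le\|a-b\|_2\|a+b\|_2.
\end{align}
Throughout, $|T|^2=T^*T$.

\begin{lemma}\label{L-round}
Let $P,Q$ be projections of finite trace in a semifinite algebra $(\B,\Tr)$, and let
$T\in Q\B P$.
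\begin{itemize}
\item[\rm(i)] $|\Tr P-\Tr Q|\le\|P-T^*T\|_2^2+\|Q-TT^*\|_2^2$.
\item[\rm(ii)] If $P$ and $Q$ are equivalent, there is a $W$ with $W^*W=P$, $WW^*=Q$ and
$\|W-T\|_2\le\|P-T^*T\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
The right and left supports $P_0,Q_0$ of $T$ are equivalent. Moreover,
$\Tr(P-P_0)\le\|P-T^*T\|_2^2$, and similarly for $Q$. This gives (i). In (ii), finiteness implies
that $P-P_0$ and $Q-Q_0$ are equivalent. Hence $T=W|T|$ for some $W$ with $W^*W=P$ and
$WW^*=Q$, and $\|W-T\|_2=\|P-|T|\|_2\le\|P-|T|^2\|_2$.
\end{proof}

\section{Stability of approximate representations}\label{Sec-3}

\subsection{Connections on quotients of buildings}

A \emph{tracial algebra} is a von Neumann algebra $N$ with a faithful normal finite trace, not
necessarily normalized. An \emph{amplification} of $N$ is an algebra $\B=N\ot B(\cH)$ with the
product trace $\Tr$. We identify $N$ with the corner given by a rank one projection of $B(\cH)$.
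Let $\omega$ be a normalized circle-valued $2$-cocycle on a group $\Lambda$. An
\emph{$\omega$-representation in $\B$} is a map $\pi$ from $\Lambda$ to the unitary group of a
corner $P\B P$ such that $\pi(g)\pi(h)=\omega(g,h)\pi(gh)$.

\begin{definition}\label{D-stable}\rm
A map $\ffi$ from $\Lambda$ to the unitary group of $N$ is an \emph{$(F',\delta)$-representation}
if
\[
\|\ffi(g)\ffi(h)-\omega(g,h)\ffi(gh)\|_2\le\delta,\qquad g,h\in F'.
\]
The pair $(\Lambda,\omega)$ is \emph{stable} if for every finite $F\subseteq\Lambda$ there are a
finite $F'\subseteq\Lambda$ and a constant $C$ with the following property. For every
$(F',\delta)$-representation $\ffi$ in any tracial algebra $N$, there is an $\omega$-representation
$\pi$ in an amplification of $N$ with $\|\pi(g)-\ffi(g)\|_2\le C\delta$ for all $g\in F$.
\end{definition}

Let $\widetilde X$ be an affine building of irreducible type and of dimension $d$, in which every
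panel lies in exactly $q+1$ chambers. Let $\Gamma$ act freely on $\widetilde X$ by
type-preserving automorphisms, so that $X=\Gamma\backslash\widetilde X$ is a finite simplicial
complex covered by $\widetilde X$.

\begin{theorem}\label{T-stab}
For every $d\ge6$ there is a $q_0(d)$ such that, in the above situation with $q\ge q_0(d)$, the
pair $(\Gamma,\omega)$ is stable for every $2$-cocycle $\omega$.
\end{theorem}

The proof occupies the rest of this section. Until Section \ref{Sec-3.4}, we fix
$\B=N\ot B(\ell^2)$ with $N$ a II$_1$ factor. Let $I=\{0,\dots,d\}$ be the set of vertex types
and $\cC$ the set of chambers of $X$. Let $\cA$ be the algebra of functions $\cC\to\B$, with the
trace $\tau(Y)=\bE\,\Tr\,Y(c)$, where $\bE$ is the uniform average over $c\in\cC$. For
$S\subseteq I$, let $\cA_S$ consist of the functions depending only on the face of type $S$, and
let $E_S:\cA\to\cA_S$ be the conditional expectation. We abbreviate $\cA_{\{i,j\}}$ to
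$\cA_{ij}$, and so on.

The letter $C$ denotes constants depending only on $d$, and $O(\delta)$ denotes an element of
$2$-norm at most $C\delta$, which is self-adjoint when it occurs in an inequality. We write
$O_X(\delta)$ if the constant may depend on $X$. The next lemma is proved in
Appendix \ref{Sec-A}.

\begin{lemma}\label{L-mix}
There is a $\lambda=Cq^{-1/2}$ for which the following hold as soon as $\lambda\le1/3$.
\begin{itemize}
\item[\rm(i)] If $S\cap T\ne\emptyset$ and $Y\in\cA_T$ has finite $2$-norm, then
\[
\|E_SY-E_{S\cap T}Y\|_2\le\lambda\|Y-E_{S\cap T}Y\|_2\le\lambda\|Y\|_2.
\]
\item[\rm(ii)] If $S\ne\emptyset$, if $i,j\notin S$ are distinct, and if $Y\in\cA_{S\cup\{i\}}$
and $Y'\in\cA_{S\cup\{j\}}$, then
\[
E_S|Y-E_SY|^2\le2E_S|Y-Y'|^2.
\]
\item[\rm(iii)] Let $|J|=3$, and for $j\in J$ let $n_j$ be a non-negative function on the vertices
of type $j$. Then some value $\bar n$ of these functions satisfies
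$\sum_j\bE|n_j-\bar n|\le C\sum_{i,j}\bE|n_i-n_j|$.
\end{itemize}
\end{lemma}

From now on we assume $\lambda\le1/3$.

\begin{definition}\rm
Let $J\subseteq I$ with $|J|=3$, and let $P\in\B$ be a projection of finite trace. A
\emph{connection on $J$ with unit $P$} is a family $U_{ij}\in\cA_{ij}$, $i,j\in J$, with values in
the unitary group of $P\B P$, such that $U_{ii}=P$ and $U_{ji}=U_{ij}^*$. Its \emph{curvature}
and \emph{energy} are
\[
F_{ijk}:=U_{ij}U_{jk}-U_{ik},\qquad\eps(U):=\sum_{i,j,k\in J}\|F_{ijk}\|_2^2.
\]
\end{definition}

\subsection{Local trivializations}

We first trivialize a connection approximately over the link of each vertex of a type
$u\notin J$. The important feature is that the operator $\kappa_u$ controlling the error is a
function of the vertex of type $a$ alone.

\begin{lemma}\label{L-cone}
Let $U$ be a connection on $J$ with unit $P$ and energy $\eps$. Let $a\in J$ and $u\notin J$.
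There are $\Phi_{uj}\in\cA_{uj}$, $j\in J$, with $\Phi_{uj}^*\Phi_{uj}=P$, and a positive
$\kappa_u\in\cA_a$ with $\|\kappa_u\|\le C$ and $\tau(\kappa_u)\le C\eps$, such that
$D_{uj}:=\Phi_{uj}U_{ja}-\Phi_{ua}$ satisfies
\[
D_{uj}=O(\sqrt\eps),\qquad E_{ua}|D_{uj}|^2\le\kappa_u+O(\lambda\sqrt\eps).
\]
\end{lemma}

\begin{proof}
Fix a vertex $x$ of type $u$, and let $\cC_x$ be the finite building formed by the chambers
containing $x$. All galleries below lie in $\cC_x$.

{\it Step 1.}\enspace
Let $\gamma=(c_0,\dots,c_m)$ be a gallery of type $(i_1,\dots,i_m)$, so that $c_{t-1}$ and $c_t$
differ only in the vertex of type $i_t$. A \emph{route from $j_0$ to $j_{m+1}$} along $\gamma$ is
a sequence $j_0,\dots,j_{m+1}\in J$ with $j_t\ne i_t$ for $1\le t\le m$. Its \emph{holonomy} is
\[
U_{j_{m+1}j_m}(c_m)\cdots U_{j_2j_1}(c_1)U_{j_1j_0}(c_0).
\]
A \emph{curvature term} of $\gamma$ is an operator
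\begin{align}\label{F-term}
F_{ikj_s}(c_s)\,U_{j_sj_{s-1}}(c_{s-1})\cdots U_{j_1j_0}(c_0),
\end{align}
where $0\le s\le m$, $i,k\in J$, and $(j_t)$ is a route with $j_0=a$.

Suppose that one entry $j=j_t$ of a route from $a$, with $1\le t\le m$, is replaced by
$j'\ne i_t$. Put $i=j_{t+1}$ and $k=j_{t-1}$. Since $U_{j'j}(c_t)=U_{j'j}(c_{t-1})$, we have
\[
U_{ij}(c_t)U_{jk}(c_{t-1})-U_{ij'}(c_t)U_{j'k}(c_{t-1})
=U_{ij'}(c_t)F_{j'jk}(c_{t-1})-F_{ij'j}(c_t)U_{jk}(c_{t-1}).
\]
So the holonomy changes by two curvature terms, each multiplied on the left by a unitary of
$P\B P$.

Any two minimal galleries from $c$ to $c'$ are linked by at most $C$ moves, each of which alters a
segment inside a residue of rank $2$. As $|J|=3$, the vertex of some type $j\in J$ is common to
all chambers of that residue. A route that equals $j$ along the segment has the same holonomy
before and after the move.

Let $G(c,c')$ be the sum of $|T|^2$ over all curvature terms $T$ of all minimal galleries from
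$c$ to $c'$. Using $|\sum_{r=1}^lT_r|^2\le l\sum_r|T_r|^2$, we conclude that
\begin{align}\label{F-hol}
|H-H'|^2\le CG(c,c')
\end{align}
whenever $H,H'$ are holonomies of routes from $a$ to $a$ along minimal galleries from $c$ to
$c'$.

{\it Step 2.}\enspace
Let $y$ be a neighbour of $x$ of type $j\in J$, and let $c'\in\cC_x$. Choose a shortest gallery
from the set of chambers containing $\{x,y\}$ to $c'$, and a route from $j$ to $a$ along it. Call
its holonomy $H(c',y)$. Take isometries $s_{c'}\in\B$ with orthogonal ranges, and put
\[
\Phi_{uj}(x,y):=|\cC_x|^{-1/2}\sum_{c'\in\cC_x}s_{c'}H(c',y).
\]
Then $\Phi_{uj}^*\Phi_{uj}=P$.

Let $c$ be any chamber containing $\{x,y\}$. By the gate property, the chosen gallery extends
backwards, through chambers containing $y$, to a minimal gallery from $c$ to $c'$. Extending the
route by the constant value $j$ does not change its holonomy. Hence $H(c',y)U_{ja}(c)$ differs
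from the holonomy of a route from $a$ to $a$ along this gallery by a unitary times a curvature
term with $s=0$. By \eqref{F-hol},
\begin{align}\label{F-D}
|D_{uj}(c)|^2\le{C\over|\cC_x|}\sum_{c'\in\cC_x}G(c,c').
\end{align}

{\it Step 3.}\enspace
Fix a reduced type $(i_1,\dots,i_m)$. Since $|\cC_x|\ge q^m\ge2^{-m}(q+1)^m$, the contribution of
the galleries of this type to \eqref{F-D} is at most $C$ times an expectation over the following
random walk: $c_0=c$, and $c_t$ is uniform among the $q+1$ chambers that agree with $c_{t-1}$
outside type $i_t$. For a term $T$ as in \eqref{F-term}, the expectation of $|T|^2$ is the value
at $c$ of
\[
Z=\alpha_1E_{I\setminus\{i_1\}}\cdots\alpha_sE_{I\setminus\{i_s\}}\bigl(|F_{ikj_s}|^2\bigr),
\qquad\alpha_t(Y):=U_{j_{t-1}j_t}YU_{j_tj_{t-1}}.
\]
Thus $|D_{uj}|^2\le C\sum Z$ in $\cA$, with at most $C$ summands. Each $Z$ has trace at most
$\eps$, which proves the first estimate.

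Define $Z'$ like $Z$, with $E_{I\setminus\{i_t,u\}}$ in place of $E_{I\setminus\{i_t\}}$. The
algebra $\cA_{I\setminus\{u\}}$ contains $|F_{ikj_s}|^2=O(\sqrt\eps)$ and is preserved by every
$\alpha_t$. Replacing the expectations one at a time from the right, and using
Lemma \ref{L-mix}\,(i), we get $Z=Z'+O(\lambda\sqrt\eps)$. Since $Z'\in\cA_{I\setminus\{u\}}$,
one more application gives $E_{ua}Z=E_aZ'+O(\lambda\sqrt\eps)$. Finally, $0\le Z'\le4$ and
$\tau(Z')\le\eps$, so $\kappa_u:=C\sum E_aZ'$ has the required properties.
\end{proof}

\subsection{Reduction of the energy}

The next proposition is the core of the proof. It moves a connection to three other types and
lowers its energy.

\begin{proposition}\label{P-move}
Let $J,J'$ be disjoint three-element subsets of $I\setminus\{0\}$. Let $U$ be a connection on $J$
with unit $P$ and energy $\eps$. There is a connection $U'$ on $J'$, with unit $P'$, such that
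\[
\eps(U')\le C\eps',\qquad\eps':={\eps\over\sqrt{\log(1/\lambda)}}.
\]
Moreover, there are contractions $T_{uj}\in P'\cA_{uj}P$ such that, for $u,v\in J'$ and
$i,j\in J$,
\begin{align}\label{F-T}
T_{uj}^*T_{uj}\approx P,\quad T_{uj}T_{uj}^*\approx P',\quad
T_{ui}U_{ij}\approx T_{uj},\quad U'_{uv}T_{vj}\approx T_{uj},
\end{align}
where $\approx$ means equality up to $O_X(\sqrt\eps)$.
\end{proposition}

\begin{proof}
Fix distinct $a,b\in J$. Apply Lemma \ref{L-cone} to each $u\in J'\cup\{0\}$, and write
$D_u:=D_{ub}$.

{\it Step 1: averaging.}\enspace
For $u,v\in J'\cup\{0\}$, possibly equal, put
\[
Y_{uv}:=\Phi_{ua}\Phi_{va}^*,\qquad V_{uv}:=E_{uv}Y_{uv},\qquad\phi_{uv}:=Y_{uv}-V_{uv}.
\]
The $V_{uv}$ are contractions with $V_{vu}=V_{uv}^*$. We have $Y_{uv}Y_{vw}=Y_{uw}$ exactly,
and $Y_{uu}$ is a projection. Also,
\[
\Phi_{ub}\Phi_{vb}^*-Y_{uv}=D_u\Phi_{va}^*+\Phi_{ub}U_{ba}D_v^*.
\]
Lemma \ref{L-mix}\,(ii) therefore gives
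\begin{align}\label{F-var}
E_{uv}|\phi_{uv}|^2\le4E_{uv}\bigl(\Phi_{va}|D_u|^2\Phi_{va}^*+D_vD_v^*\bigr).
\end{align}
In particular, $\phi_{uv}=O(\sqrt\eps)$.

Let $u,v\in J'$ be distinct. By Lemma \ref{L-mix}\,(i), $E_{uv0}$ maps each of
$\phi_{uv},\phi_{v0},\phi_{u0}$ to $O(\lambda\sqrt\eps)$. Applying $E_{uv0}$ to
$Y_{uv}Y_{v0}=Y_{u0}$ yields
\begin{align}\label{F-second}
V_{u0}-V_{uv}V_{v0}=E_{uv0}(\phi_{uv}\phi_{v0})+O(\lambda\sqrt\eps).
\end{align}

{\it Step 2: the light part.}\enspace
With $\kappa:=\sum_{v\in J'}\kappa_v$, define
\[
K:=4E_0\bigl(\Phi_{0a}\kappa\Phi_{0a}^*+D_0D_0^*\bigr)\in\cA_0.
\]
Then $K\ge0$ and $\tau(K)\le C\eps$. By Lemmas \ref{L-mix}\,(i) and \ref{L-cone},
\[
E_{v0a}|D_v|^2=E_{va}|D_v|^2+O(\lambda\sqrt\eps)\le\kappa+O(\lambda\sqrt\eps).
\]
Insert this into \eqref{F-var} for the pair $(v,0)$. The element
$\Phi_{0a}\kappa\Phi_{0a}^*+D_0D_0^*$ is $O(\sqrt\eps)$ and belongs to $\cA_{0ab}$. Hence
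$E_{v0}$ may be replaced by $E_0$ on it, at the cost $O(\lambda\sqrt\eps)$. Similarly, $E_{uv0}$
may be replaced by $E_{v0}$ on $|\phi_{v0}|^2\in\cA_{v0a}$. We obtain
\begin{align}\label{F-K}
E_{uv0}|\phi_{v0}|^2\le K+O(\lambda\sqrt\eps).
\end{align}

Since $\int_0^\infty\tau(1_{(\eta,\infty)}(K))\,d\eta=\tau(K)$, there is an
$\eta\in[\lambda,\sqrt\lambda]$ with
$\eta\,\tau(1_{(\eta,\infty)}(K))\le C\eps/\log(1/\lambda)$. Put $L:=1_{[0,\eta]}(K)\in\cA_0$
and $m:=\eps+\tau(1-L)$. Then
\begin{align}\label{F-m}
\eta m\le{C\eps\over\log(1/\lambda)}.
\end{align}

Let $\alpha:=E_{uv0}(\phi_{uv}\phi_{uv}^*)$ and $\beta:=E_{uv0}|\phi_{v0}L|^2$. By the operator
Cauchy--Schwarz inequality, $E_{uv0}(\phi_{uv}\phi_{v0})L=\alpha^{1/2}M\beta^{1/2}$ for a
contraction $M$. By \eqref{F-K}, $\beta\le\eta1+r$ with $r=O(\lambda\sqrt\eps)$. Hence
\[
\|\alpha^{1/2}M\beta^{1/2}\|_2^2=\tau(\alpha M\beta M^*)
\le\eta\tau(\alpha)+\|\alpha\|_2\|r\|_2\le C(\eta+\lambda)\eps.
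\]
Together with \eqref{F-second}, this proves
\begin{align}\label{F-light}
(V_{uv}V_{v0}-V_{u0})L=O(\sqrt{\eta\eps}).
\end{align}

{\it Step 3: an almost parallel operator.}\enspace
For $u,v\in J'$ put
\[
R_u:=E_u(V_{u0}LV_{0u}),\qquad R_{uv}:=E_{J'}(V_{u0}LV_{0v}).
\]
Then $0\le R_u\le1$. We have $V_{u0}LV_{0u}=Y_{uu}+O(\sqrt m)$ and
$Y_{uu}=E_uY_{uu}+O(\sqrt\eps)$. Therefore
\begin{align}\label{F-R}
R_u=Y_{uu}+O(\sqrt m),\qquad R_u-R_u^2=O(\sqrt m).
\end{align}
Lemma \ref{L-mix}\,(i) now gives $R_{uu}-R_u=O(\lambda\sqrt m)$, which is $O(\sqrt{\eta\eps})$ by
\eqref{F-m} and $\lambda\le\eta$. By \eqref{F-light}, $V_{uv}R_{vw}=R_{uw}+O(\sqrt{\eta\eps})$ for
$u\ne v$ and every $w\in J'$. Since $R_{uv}^*=R_{vu}$, it follows for distinct $u,v,w\in J'$ that
each of
\begin{align}\label{F-par}
V_{uv}R_v-R_uV_{uv},\qquad(V_{uv}V_{vw}-V_{uw})R_w,\qquad(V_{uv}V_{vu}-1)R_u
\end{align}
is $O(\sqrt{\eta\eps})$.

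{\it Step 4: the cut.}\enspace
For $t\in[1/3,2/3]$ let $f_u:=1_{(t,1]}(R_u)$. For $u\ne v$, let $\mu$ be the joint spectral
measure on $[0,1]^2$, at the vector $V_{uv}\in L^2(\cA)$, of left multiplication by $R_u$ and
right multiplication by $R_v$. By \eqref{F-par} and \eqref{F-R},
\[
\int(x-y)^2\,d\mu\le C\eta\eps,\qquad
\mu\{1/3\le y\le5/6\}\le\tau\bigl(1_{[1/3,5/6]}(R_v)\bigr)\le Cm.
\]
We have $\|(1-f_u)V_{uv}f_v\|_2^2=\mu\{x\le t<y\}$. If $x\le2/3$ and $y>5/6$, then
$|x-y|\le6(x-y)^2$. Hence, by \eqref{F-m},
\begin{align*}
\int_{1/3}^{2/3}\|(1-f_u)V_{uv}f_v\|_2^2\,dt
&\le\int_{\{1/3\le y\le5/6\}}|x-y|\,d\mu+6\int(x-y)^2\,d\mu\\
&\le C\sqrt{m\eta\eps}+C\eta\eps\le C\eps'.
\end{align*}
Fix $t$ so that $(1-f_u)V_{uv}f_v=O(\sqrt{\eps'})$ for all distinct $u,v\in J'$. Put
$W_{uv}:=f_uV_{uv}f_v$ for $u\ne v$, and $W_{uu}:=f_u$. As $f_u$ is $R_u$ times an operator of
norm at most $3$, the last two estimates in \eqref{F-par} give
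\begin{align}\label{F-W}
W_{uv}W_{vw}=W_{uw}+O(\sqrt{\eps'}),\qquad u,v,w\in J'.
\end{align}
Furthermore, $|f_u-R_u|\le3(R_u-R_u^2)$. So by \eqref{F-R},
\begin{align}\label{F-close}
f_u=Y_{uu}+O(\sqrt m),\qquad W_{uv}=Y_{uv}+O(\sqrt m).
\end{align}

{\it Step 5: rounding.}\enspace
By Lemma \ref{L-round}\,(i) and \eqref{F-W}, $\bE|\Tr f_u-\Tr f_v|\le C\eps'$. By
Lemma \ref{L-mix}\,(iii), there is a projection $P'\in\B$ with $\bE|\Tr f_u-\Tr P'|\le C\eps'$
for all $u\in J'$. As $\B$ is a factor, we can choose partial isometries $\Theta_u\in\cA_u$ with
$\Theta_u^*\Theta_u\le f_u$ and $\Theta_u\Theta_u^*\le P'$, such that at each vertex one of the
two is an equality. Then
\[
\Theta_u^*\Theta_u=f_u+O(\sqrt{\eps'}),\qquad\Theta_u\Theta_u^*=P'+O(\sqrt{\eps'}).
\]
Thus the elements $\Theta_uW_{uv}\Theta_v^*$ also satisfy \eqref{F-W}. For $u<v$,
Lemma \ref{L-round}\,(ii) gives unitaries $U'_{uv}$ of $P'\cA_{uv}P'$ with
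$U'_{uv}=\Theta_uW_{uv}\Theta_v^*+O(\sqrt{\eps'})$. They define a connection of energy at most
$C\eps'$.

Finally, put $T_{uj}:=\Theta_u\Phi_{uj}$. Since $m\le C\eps/\lambda$, the errors in
\eqref{F-close} are $O_X(\sqrt\eps)$. Now \eqref{F-T} follows from \eqref{F-close},
$\Phi_{uj}\approx\Phi_{ua}U_{aj}$ and $Y_{uv}\Phi_{va}=\Phi_{ua}$.
\end{proof}

We choose $q_0(d)$ so large that Proposition \ref{P-move} gives $\eps(U')\le\eps/2$, and that
$\Gamma$ has property (T) \cite{DJ}. Let $J=\{1,2,3\}$ and $J'=\{4,5,6\}$.

\begin{proposition}\label{P-flat}
If $q\ge q_0(d)$, then for every connection $U$ on $J$ of energy $\eps$ there is a connection
$U^\infty$ on $J$ of energy $0$ such that $U^\infty_{ij}=U_{ij}+O_X(\sqrt\eps)$ for all
$i,j\in J$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{P-move} from $J$ to $J'$, and then from $J'$ to $J$. The second
application gives a connection $U''$ on $J$, with unit $P''$ and energy at most $\eps/4$, and
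contractions $T'_{ju}$. By \eqref{F-T},
\[
T'_{ju}T_{uj}\approx T'_{ju}U'_{uv}T_{vj}\approx T'_{jv}T_{vj}.
\]
By Lemma \ref{L-mix}\,(ii), the element $G_j:=E_j(T'_{j4}T_{4j})\in\cA_j$ satisfies
$G_j\approx T'_{j4}T_{4j}$. Hence
\[
G_j^*G_j\approx P,\qquad G_jG_j^*\approx P'',\qquad
U''_{ij}G_j\approx T'_{i4}T_{4j}\approx G_iU_{ij}.
\]
Choose a projection $P^1$ of the same trace as $P''$, with $P^1\le P$ or $P^1\ge P$. By
Lemma \ref{L-round}\,(i), $P^1\approx P$. Part (ii) of that lemma, applied to $G_jP^1$, gives
$W_j\in\cA_j$ with $W_j^*W_j=P^1$, $W_jW_j^*=P''$ and $W_j\approx G_j$. Then
$U^1_{ij}:=W_i^*U''_{ij}W_j$ is a connection of energy at most $\eps/4$, and
$U^1_{ij}\approx U_{ij}$.

Iterating, we obtain connections $U^r$ of energy at most $4^{-r}\eps$ with
$U^{r+1}_{ij}-U^r_{ij}=O_X(2^{-r}\sqrt\eps)$. They converge in the $2$-norm, and so do their
units. Multiplication is $2$-norm continuous on bounded sets, so the limit is the required
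connection.
\end{proof}

\subsection{From connections to representations}\label{Sec-3.4}

From here on, constants may depend on the groups and on the finite sets involved, but not on the
tracial algebra or on $\delta$. The following use of property (T) is standard; compare
\cite{NPS,dlS}.

\begin{lemma}\label{L-dil}
Let $\Lambda$ have property {\rm(T)}, and let $F\subseteq\Lambda$ be a finite Kazhdan set. Let
$\ffi$ map $\Lambda$ to the unitaries of a tracial algebra $N$. Suppose that $\pi_0$ is a unitary
$\omega$-representation on a normal right $N$-module, commuting with $N$, and that a vector
$\zeta$ satisfies
\[
\<\zeta,\zeta x\>=\Tr(x)\quad(x\in N),\qquad
\|\pi_0(g)\zeta-\zeta\ffi(g)\|\le\delta\quad(g\in F).
\]
Then there is an $\omega$-representation $\pi$ in an amplification of $N$ with
$\pi(g)=\ffi(g)+O(\delta)$ for $g\in F$.
\end{lemma}

\begin{proof}
Embed the module in $L^2(N)\otimes\cH$ so that $\zeta$ becomes the vector $1$ in the first
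coordinate. Then $\pi_0$ is an $\omega$-representation in $N\ot B(\cH)$, and the unit $e$ of $N$
satisfies $e\le\pi_0(1)$ and $\|\pi_0(g)e-\ffi(g)\|_2\le\delta$. Thus
$\|\pi_0(g)e\pi_0(g)^*-e\|_2\le2\delta$ for $g\in F$.

Let $y$ be the orthogonal projection of $e$ onto the conjugation invariant vectors. By property
(T), $y=e+O(\delta)$. As $y$ lies in the closed convex hull of the orbit of $e$, we have
$0\le y\le1$. The projection $P:=1_{(1/2,1]}(y)$ commutes with $\pi_0$, and
$\|P-y\|_2\le2\|y-y^2\|_2\le C\delta$. Take $\pi:=P\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-stab}]
Assume first that $\omega=1$ and that $N$ is a II$_1$ factor. The subcomplex $X_J$ spanned by the
vertices with types in $J$ has fundamental group $\Gamma$ (Appendix \ref{Sec-A}). Choose a lift
$\tilde x$ of each of its vertices. For an edge $xy$, let $g_{xy}\in\Gamma$ be the element for
which $\tilde x$ and $g_{xy}\tilde y$ are adjacent. Then $g_{yx}=g_{xy}^{-1}$, and
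$g_{xy}g_{yz}=g_{xz}$ on triangles. Write each $g\in F$ as the product of the $g_{xy}$ along a
loop at a fixed base vertex.

Given an $(F',\delta)$-representation $\ffi$, assign $\ffi(g_{xy})$ to one orientation of each
edge, and its adjoint to the other. For a sufficiently large finite $F'$, this connection has energy
at most $C\delta^2$, and its product along the loop of $g\in F$ is $\ffi(g)+O(\delta)$. The
holonomy of the connection given by Proposition \ref{P-flat} is then a representation $\pi$ of
$\Gamma$ with $\pi(g)=\ffi(g)+O(\delta)$ for $g\in F$.

In the general case, normalize the trace, enlarge $F$ to a Kazhdan set, and embed $N$ in a
II$_1$ factor $N_1$. Let $v$ be the regular $\bar\omega$-representation of $\Gamma$, and embed
the algebra it generates in a II$_1$ factor $N_2$. The first case applies to
$g\mapsto\ffi(g)\otimes v(g)$ in $N_1\ot N_2$. Extend the resulting representation $\pi$ by the
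identity on the complement of its unit. On $L^2(N_1\ot N_2)\otimes\ell^2$, the formula
\[
\pi_0(g)\xi:=\pi(g)\,\xi\,(1\otimes v(g)^*)
\]
defines an $\omega$-representation commuting with the right action of $N$. The vector
$\zeta=1$ in the first coordinate satisfies $\|\pi_0(g)\zeta-\zeta\ffi(g)\|\le C\delta$ for
$g\in F$. Lemma \ref{L-dil} completes the proof.
\end{proof}

We also need two simple facts, which follow the arguments of \cite{GH} and \cite{dlS},
respectively.

\begin{lemma}\label{L-prod}
A finite group is stable with any cocycle. If $(\Lambda_1,\omega_1)$ and $(\Lambda_2,\omega_2)$
are stable and $\Lambda_1$ has property {\rm(T)}, then
$(\Lambda_1\times\Lambda_2,\omega_1\times\omega_2)$ is stable.
\end{lemma}

\begin{proof}
For finite $\Lambda$, apply Lemma \ref{L-dil} to the regular $\omega$-representation on
$\ell^2(\Lambda)\otimes L^2(N)$ and to $\zeta=|\Lambda|^{-1/2}\sum_h\delta_h\otimes\ffi(h)^*$.

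For the product, first approximate $\ffi|_{\Lambda_1}$ by an exact $\pi_1$ with unit $P\in\B$.
For $h$ in a prescribed finite subset of $\Lambda_2$, the element $P\ffi(h)P$ commutes with
$\pi_1$ on a Kazhdan set up to $O(\delta)$. It is therefore within $O(\delta)$ of
$N':=\pi_1(\Lambda_1)'\cap P\B P$ and, by Lemma \ref{L-round}\,(ii), of a unitary of $N'$.
Approximate these unitaries by an exact $\pi_2$ in $N'\ot B(\cH')$. Then
$(g,h)\mapsto(\pi_1(g)\otimes1)\pi_2(h)$ is the required representation.
\end{proof}

\section{A factor determined by R\'enyi divergences}\label{Sec-4}

\subsection{The factor and its states}\label{Sec-4.1}

Fix a sufficiently large prime $p$, in particular with $p\ge\max\{5,q_0(6)\}$. The group
\[
\Gamma_0=U(12)\cap\mathrm{Sp}_{12}(\bZ[i,1/p])
\]
is a cocompact lattice in $\mathrm{Sp}_{12}(\bQ_p)$. It acts, preserving types, on the
Bruhat--Tits building, for which $d=6$ and $q=p$. Being finitely generated and linear, it has a
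torsion-free subgroup $\Gamma$ of finite index with a simplicial quotient as in
Theorem \ref{T-stab}. We use two published results.

\begin{itemize}
\item[(G1)] $\Gamma_0$ has a central extension by a cyclic group $\<z\>$ of order $p-1$ that is
not residually finite \cite[Sec.~5]{DGLT}. Hence the preimage $\widetilde\Gamma$ of $\Gamma$,
which has finite index in it, is not residually finite either.
\item[(G2)] $\Gamma$ is charfinite \cite{BBH}. As $\Gamma$ is torsion-free, this implies that
every extremal trace on $\Gamma$ is either the regular trace or one of countably many normalized
characters of finite-dimensional unitary representations.
\end{itemize}

Let $\theta$ be a primitive $(p-1)$th root of unity. The *-algebra
$\bC[\widetilde\Gamma]/(z-\theta)$ is a twisted group algebra $\bC[\Gamma,\omega]$, and replacing
$\theta$ by $\bar\theta$ gives $\bC[\Gamma,\bar\omega]$. We write $L(\Gamma,\omega)$ for the
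von Neumann algebra of the regular $\omega$-representation.

\begin{lemma}\label{L-trace}
The algebras $\bC[\Gamma,\omega]$ and $\bC[\Gamma,\bar\omega]$ have no non-zero
finite-dimensional *-representation, and each has exactly one tracial state.
\end{lemma}

\begin{proof}
Since $\Gamma$ is residually finite, (G1) shows that some $z^r\ne1$ is trivial in every finite
quotient of $\widetilde\Gamma$. By Malcev's theorem it is then trivial in every finite-dimensional
representation. But $\theta^r\ne1$, which proves the first claim.

Let $\chi$ be a tracial state with GNS representation $\pi$. Evaluating $|\chi|^2$ on the
canonical unitaries gives a trace on $\Gamma$. Its GNS representation is contained in the
conjugation action of $\pi$ on the Hilbert--Schmidt operators. If $|\chi|^2$ is not the regular
trace, then by (G2) this action has a non-zero finite-dimensional invariant subspace. For an
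orthonormal basis $(T_i)$ of that subspace, $\sum_iT_iT_i^*$ is a non-zero compact operator
commuting with $\pi$. This contradicts the first claim. So $\chi$ is the canonical trace.
\end{proof}

\begin{corollary}\label{C-hyp}
The II$_1$ factor $L(\Gamma,\omega)$ does not embed in a tracial ultraproduct of matrix algebras,
and the finitely presented group $\widetilde\Gamma$ is not hyperlinear.
\end{corollary}

\begin{proof}
An embedding would give $(F',\delta)$-representations in matrix algebras with normalized trace,
for all finite $F'$ and all $\delta>0$. For small $\delta$, Theorem \ref{T-stab} would then give an
$\omega$-representation whose unit is a non-zero projection of finite trace in a type I factor.
This contradicts Lemma \ref{L-trace}. The second claim follows because $L(\Gamma,\omega)$ is a
direct summand of $L(\widetilde\Gamma)$.
\end{proof}

R\'enyi divergences do not distinguish an algebra from its opposite. We therefore pass to an
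algebra defined by relations with real coefficients. Let
\[
G:=\bigl((\widetilde\Gamma\times\widetilde\Gamma)/\<(z,z)\>\bigr)\rtimes\bZ/2,
\]
where $\bZ/2$ exchanges the factors, and write $z$ also for the class of $(z,1)$. Put
\[
A:=\bM_3\otimes\bigl(\bC[G]/(z+z^{-1}-\theta-\bar\theta)\bigr).
\]
In the quotient, $z$ has the two eigenvalues $\theta\ne\bar\theta$, and the flip exchanges the two
spectral projections. Hence
\[
A\cong\bM_6\otimes\bC[\Gamma,\omega]\otimes\bC[\Gamma,\bar\omega].
\]
Since $\bM_6$ is a twisted group algebra of $(\bZ/6)^2$, we have $A\cong\bC[\Lambda,\Omega]$,
where $\Lambda=(\bZ/6)^2\times\Gamma\times\Gamma$ and $\Omega$ is a product cocycle. The pair
$(\Lambda,\Omega)$ is stable by Theorem \ref{T-stab} and Lemma \ref{L-prod}. Each tensor factor of
$A$ has a unique tracial state, and hence so does $A$. We denote it by $\tau_\M$. The associated
von Neumann algebra is the II$_1$ factor
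\[
\M:=\bM_6\otimes L(\Gamma,\omega)\ot L(\Gamma,\bar\omega).
\]
It is not injective, by Corollary \ref{C-hyp} and \cite{Co}.

Choose a finite symmetric set $\Sigma\subseteq G$ containing $1$ and $z$, such that $G$ is
presented by $\Sigma$ and the relations $s\cdot t=st$ with $s,t,st\in\Sigma$. For
$1\le i<j\le3$ and $s\in\Sigma$, put
\[
X_{ij}(s):=e_{ij}\otimes s+e_{ji}\otimes s^{-1},\qquad
1_{ij}:=e_{ii}+e_{jj},\qquad Z_{ij}:=e_{ii}-e_{jj}.
\]
Let $P_0=1$, and let $P_1,\dots,P_n\in A$ be the following projections and their complements:
\begin{gather*}
e_{11},\ e_{22},\ e_{33},\qquad\tfrac12\bigl(1_{ij}\pm X_{ij}(s)\bigr),\qquad
\tfrac12\bigl(1_{ij}+2^{-1/2}(X_{ij}(s)+Z_{ij})\bigr),\\
\tfrac13\bigl(1+X_{12}(s)+X_{23}(t)+X_{13}(st)\bigr)\qquad(s,t,st\in\Sigma).
\end{gather*}
They generate $A$. Our states on $\M$ are
\begin{align}\label{F-states}
\rho_j:=t_j^{-1}\tau_\M(P_j\,\cdot\,),\qquad t_j:=\tau_\M(P_j),\qquad0\le j\le n.
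\end{align}
Fix a basis $\mathcal L$ of the space of real vectors $(a_j)$ with $\sum_ja_jP_j=0$.

\begin{proposition}\label{P-proj}
There is a constant $C$ with the following property. Let $y_0=1,y_1,\dots,y_n$ be self-adjoint
contractions in a tracial algebra $N$ such that
\[
\|y_j^2-y_j\|_2\le\delta\quad(0\le j\le n),\qquad
\Bigl\|\sum_ja_jy_j\Bigr\|_2\le\delta\quad(a\in\mathcal L).
\]
Then there is a *-homomorphism $\pi$ from $A$ into an amplification of $N$ with
$\|\pi(P_j)-y_j\|_2\le C\delta$ for all $j$.
\end{proposition}

\begin{proof}
Let $\cU$ be the universal *-algebra generated by projections $p_0=1,p_1,\dots,p_n$ that satisfy
the linear relations in $\mathcal L$. We first show that $p_j\mapsto P_j$ is an isomorphism onto
$A$, by constructing its inverse. The assignment $P_j\mapsto p_j$ extends real-linearly, and we
denote the images of $e_{ii},1_{ij},Z_{ij},X_{ij}(s)$ in $\cU$ by the same symbols.

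Two idempotents whose sum is idempotent are orthogonal. Thus the $e_{ii}$ are orthogonal, and
$X_{ij}(s)$ is a self-adjoint unitary of $1_{ij}\cU1_{ij}$. The projections involving $Z_{ij}$
show that $X_{ij}(s)$ anticommutes with $Z_{ij}$. Therefore $X_{ij}(s)=x+x^*$, where
$x=x_{ij}(s):=e_{ii}X_{ij}(s)e_{jj}$ satisfies $xx^*=e_{ii}$ and $x^*x=e_{jj}$. Idempotence of
the last family of projections, read in the $(1,3)$ corner, gives
\[
x_{12}(s)x_{23}(t)=x_{13}(st).
\]
Taking $s=t=1$, we see that the $x_{ij}(1)$ generate a system of matrix units. Taking $s=1$ or
$t=1$, we see that $x_{ij}(s)=e_{ij}\otimes w(s)$ with a unitary $w(s)$ independent of $i,j$. The
same identity shows that $w$ extends to a representation of $G$. Finally, the linear relation
$X_{12}(z)+X_{12}(z^{-1})=(\theta+\bar\theta)X_{12}(1)$ gives
$w(z)+w(z)^{-1}=\theta+\bar\theta$. This yields the inverse homomorphism.

Consequently, any fixed polynomial that vanishes at $(P_j)$ lies in the ideal generated by the
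defining relations of $\cU$, so its value at $y=(y_j)$ is $O(\delta)$. Write the canonical unitary
of $g\in\Lambda$ as a polynomial $f_g$ in the $P_j$. By Lemma \ref{L-round}\,(ii), there are
unitaries $\ffi(g)=f_g(y)+O(\delta)$. For any fixed finite $F'$ they form an
$(F',C\delta)$-representation. Write $P_j$ as a finite linear combination of the canonical
unitaries, with coefficients $b_{jg}$. Stability of $(\Lambda,\Omega)$ gives a $\pi$ with
\[
\pi(P_j)=\sum_gb_{jg}f_g(y)+O(\delta)=y_j+O(\delta).\qedhere
\]
\end{proof}

\subsection{Rigidity of the states}

We can now state the main result.

\begin{theorem}\label{T-main}
Let $\rho=(\rho_j)_{j=0}^n$ be the states \eqref{F-states} on the non-injective II$_1$ factor
$\M$. There are constants $C,\eps_0>0$ with the following property. Let $\eps>0$, and let
$\sigma=(\sigma_j)_{j=0}^n$ be normal states on any von Neumann algebra $\N$ that satisfy one of
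the following two conditions:
\begin{itemize}
\item[\rm(a)] $|Q_{1/2}(\sigma_i\|\sigma_j)-Q_{1/2}(\rho_i\|\rho_j)|\le\eps$ for all $i,j$;
\item[\rm(b)] $\bigl|Q_2^*\bigl({\sigma_i+\sigma_j\over2}\big\|\sigma_0\bigr)
-Q_2^*\bigl({\rho_i+\rho_j\over2}\big\|\rho_0\bigr)\bigr|\le\eps$ for all $i,j$.
\end{itemize}
Then
\[
\Delta(\rho,\sigma)\le C\eps^{1/4}.
\]
If $\eps\le\eps_0$, then $\N$ is not injective. In particular, no states on a nuclear
$C^*$-algebra satisfy {\rm(a)} or {\rm(b)} with $\eps\le\eps_0$.
\end{theorem}

The proof extracts projections from a Gram matrix of positive operators, in the spirit of
\cite{SV}. It then passes to a trace by Connes' inequality, as in \cite{Vi}.

\begin{proof}
Since $\Delta\le2$ for states, we may assume that $\eps$ is small.

{\it Step 1.}\enspace
In case (a), put $\xi_j:=t_j^{1/2}h_{\sigma_j}^{1/2}$. In case (b), let $\xi_j$ be $t_j$ times the
element $a$ in \eqref{F-Q2} for the pair $(\sigma_j,\sigma_0)$. In both cases
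$\xi_j\in L^2(\N)_+$ and $\xi_0=h_{\sigma_0}^{1/2}$. Using polarization in case (b), we get
\begin{align}\label{F-Gram}
|\<\xi_i,\xi_j\>-\tau_\M(P_iP_j)|\le C\eps.
\end{align}
The density of $t_j\sigma_j$ is
\begin{align}\label{F-dens}
\xi_j^2\quad\text{in case (a)},\qquad\xi_0^{1/2}\xi_j\xi_0^{1/2}\quad\text{in case (b)}.
\end{align}
It suffices to show the following. For any positive vectors satisfying \eqref{F-Gram} and
$\|\xi_0\|_2=1$, the family with densities \eqref{F-dens} is within $C\eps^{1/4}$ of
$(\tau_\M(P_j\,\cdot\,))_j$ in the Le Cam distance.

{\it Step 2.}\enspace
By passing to a corner, assume that $\N$ is $\sigma$-finite. The Haagerup reduction theorem
\cite{HJX} gives a crossed product $\cR=\N\rtimes\bZ[1/2]$ and an increasing sequence of finite
subalgebras $\cR_r$. Both $\N$ and the $\cR_r$ are ranges of faithful normal conditional
expectations, and $\bigcup_rL^2(\cR_r)$ is dense in $L^2(\cR)$.

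Project the $\xi_j$ onto $L^2(\cR_r)$, which preserves positivity, and renormalize $\xi_0$. For
large $r$ this changes the Gram matrix arbitrarily little. By \eqref{F-PS} and H\"older's
inequality, the same is true of the densities \eqref{F-dens} in $L^1(\cR)$. We may therefore
assume that $\N$ is finite and that $\tr$ is a trace on it. If the original algebra is injective,
then so is the new one.

{\it Step 3.}\enspace
By \eqref{F-Gram}, every fixed relation $\sum_ja_jP_j=0$ gives $\sum_ja_j\xi_j=O(\sqrt\eps)$. For
$j\ge1$ choose $j'$ with $P_{j'}=1-P_j$. Let $\xi_+$ and $\xi_-$ be the positive and negative
parts of $\xi_j-\xi_{j'}$, and let $p_j$ be the support of $\xi_+$. Since
$\xi_j-\xi_+=\xi_{j'}-\xi_-$, we have
\[
\|\xi_j-\xi_+\|_2^2=\<\xi_j-\xi_+,\xi_{j'}-\xi_-\>\le\<\xi_j,\xi_{j'}\>\le C\eps.
\]
Hence $\xi_0=\xi_++\xi_-+O(\sqrt\eps)$. With $p_0:=1$, it follows for all $j$ that
\begin{align}\label{F-p}
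p_j\xi_0=\xi_j+O(\sqrt\eps),\qquad\xi_0p_j=\xi_j+O(\sqrt\eps).
\end{align}
Put $s_j:=2p_j-1$, so that $\xi_0-s_j\xi_0s_j=O(\sqrt\eps)$. By \eqref{F-PS},
$\|[p_j,\xi_0^{1/2}]\|_4\le C\eps^{1/4}$. By \eqref{F-p} and H\"older's inequality, either density
in \eqref{F-dens} is thus within $C\eps^{1/4}$ of $\xi_0p_j\xi_0$ in $L^1(\N)$.

{\it Step 4.}\enspace
Equip $\N\ot L^\infty(0,\infty)$ with the trace $\Tr=\int_0^\infty\tr(\cdot)\,dt$. Let $e$ be the
projection $t\mapsto1_{(t,\infty)}(\xi_0^2)$, and let $N$ be the corner that it defines. As
$\int e(t)\,dt=\xi_0^2$, we have $\Tr(ex)=\tr(\xi_0^2x)$ for $x\in\N$. In particular,
$\Tr\,e=1$. Inequality \eqref{F-Co}, applied to $\xi_0$ and $s_j\xi_0s_j$, gives
$\|[e,p_j]\|_2\le C\eps^{1/4}$. Put $y_j:=ep_je\in N$. Then $y_j^2-y_j=O(\eps^{1/4})$, and for
$a\in\mathcal L$,
\[
\Bigl\|\sum_ja_jy_j\Bigr\|_2\le\Bigl\|\sum_ja_jp_j\xi_0\Bigr\|_2\le C\sqrt\eps.
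\]

The map $\Psi(x):=exe$ is a channel from $\N$ to $N$, and
\[
|\Tr(y_j\Psi(x))-\tr(\xi_0p_j\xi_0x)|
\le\bigl(\|[e,p_j]\|_2+\|[\xi_0,p_j]\|_2\bigr)\|x\|\le C\eps^{1/4}\|x\|.
\]
In the other direction, $0\le y\le e$ implies $0\le\int y(t)\,dt\le\xi_0^2$. With the inverse
taken on the support $s(\xi_0)$, the formula
\[
\Psi'(y):=\xi_0^{-1}\Bigl(\int_0^\infty y(t)\,dt\Bigr)\xi_0^{-1}+\Tr(y)\,(1-s(\xi_0))
\]
therefore defines a channel from $N$ to $\N$. It satisfies
$\tr(\xi_0p_j\xi_0\Psi'(y))=\Tr(y_jy)$. Hence our family is within $C\eps^{1/4}$ of the family
on $N$ with densities $y_j$.

{\it Step 5.}\enspace
Proposition \ref{P-proj} gives a *-homomorphism $\pi$ from $A$ into an amplification $\B$ of $N$
with $\pi(P_j)=y_j+O(\eps^{1/4})$. Put $P:=\pi(1)$. The case $j=0$ and
Lemma \ref{L-round}\,(i) give $|\Tr P-1|\le C\sqrt\eps$. So $1/2\le\Tr P\le2$ for small $\eps$.
All the operators $y_j$ and $\pi(P_j)$ are supported in $e\vee P$, which has trace at most $3$.
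Hence $\|y_j-\pi(P_j)\|_1\le C\eps^{1/4}$.

By the uniqueness of the trace on $A$, we have $\Tr\circ\pi=(\Tr P)\tau_\M$. Thus $\pi$ extends
to a normal embedding of $\M$ into $P\B P$, whose image is the range of a trace-preserving
conditional expectation. The family on $\B$ with densities $\pi(P_j)$ is therefore at Le Cam
distance $0$ from $((\Tr P)\tau_\M(P_j\,\cdot\,))_j$. The triangle inequality now proves the
estimate.

If $\N$ were injective, then so would be $N$, $P\B P$ and, through the conditional expectation,
$\M$. This is false. The last assertion follows because the bidual of a nuclear $C^*$-algebra is
injective.
\end{proof}

\begin{corollary}\label{C-final}
Let $\rho$ be as in \eqref{F-states}.
\begin{itemize}
\item[\rm(i)] A sequence of families $\sigma^{(r)}$ of normal states, on arbitrary von Neumann
algebras, converges to $\rho$ in the Le Cam distance if and only if
$Q_{1/2}(\sigma^{(r)}_i\|\sigma^{(r)}_j)\to Q_{1/2}(\rho_i\|\rho_j)$ for all $i,j$.
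\item[\rm(ii)] The Le Cam distance from $\rho$ to any family of normal states on an injective
algebra is at least $\eps_0^2/4$.
\item[\rm(iii)] Suppose that $\sigma$ satisfies {\rm(a)} or {\rm(b)} with $\eps=0$. Then any two
convex combinations of the $\sigma_j$ have the same sandwiched R\'enyi divergences, of every
order $\alpha\in[1/2,+\infty)\setminus\{1\}$, as the corresponding combinations of the $\rho_j$.
In particular, their Hoeffding anti-divergences agree at every rate.
\end{itemize}
\end{corollary}

\begin{proof}
The quantity $Q_{1/2}$ does not decrease under channels, and
$\|h_\psi^{1/2}-h_{\psi'}^{1/2}\|_2^2\le\|\psi-\psi'\|$. Hence every $\sigma$ satisfies (a) up to
$2\Delta(\rho,\sigma)^{1/2}$. Together with Theorem \ref{T-main}, this proves (i) and (ii). In
(iii), the theorem gives $\Delta(\rho,\sigma)=0$. The assertion then follows from the monotonicity
under channels and the joint lower semi-continuity of the sandwiched divergences
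\cite[Proposition 4.5]{HM}.
\end{proof}

\begin{remark}\rm
We make no claim that the exponent $1/4$ or the dimension bound $d\ge6$ is optimal. The threshold
$q_0(d)$ is very large, because Proposition \ref{P-move} gains only a factor of order
$\sqrt{\log q}$.
\end{remark}

\appendix

\section{Buildings}\label{Sec-A}

Our reference is \cite{AB}. The chambers of $X$ containing a face of type $S\ne\emptyset$ form a
finite building. Its Weyl group is generated by $I\setminus S$ and has order at most $C$. We use
the following facts about it.
\begin{itemize}
\item There are $q^{\ell(w)}$ chambers at Weyl distance $w$ from a given chamber. Minimal
galleries between two chambers at distance $w$ correspond bijectively to reduced words for $w$.
\item Any two reduced words for $w$ are linked by braid moves. Such a move alters the gallery
only inside a residue of rank $2$.
\item (Gate property.) If $c''$ is the chamber of a residue closest to $c'$, then
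$\mathrm{dist}(c,c')=\mathrm{dist}(c,c'')+\mathrm{dist}(c'',c')$ for every $c$ in that residue.
\end{itemize}
Type-selected subcomplexes of $\widetilde X$ are shellable \cite{Bj}. So for $|J|=3$ the complex
$\widetilde X_J$ is simply connected, and $X_J$ has fundamental group $\Gamma$.

\begin{proof}[Proof of Lemma \ref{L-mix}]
(i)\enspace
It suffices to consider scalar functions. Put $e_i:=E_{I\setminus\{i\}}$. A residue of rank $2$
is a generalized polygon of order $(q,q)$. The non-trivial eigenvalues of its incidence graph have
modulus at most $2\sqrt q$ \cite{FH}. Hence $\|e_ie_j-E_{I\setminus\{i,j\}}\|\le2/\sqrt q$ and
$\|[e_i,e_j]\|\le4/\sqrt q$.

Let $S\ne\emptyset$, and let $(i_1,\dots,i_l)$ be a reduced word for the longest element of the
group generated by $I\setminus S$. It contains every letter of $I\setminus S$. Both $E_S$ and
$e_{i_1}\cdots e_{i_l}$ are doubly stochastic. Both kernels are at least $(1-C/q)q^{-l}$ on pairs
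of opposite chambers of a residue, and each chamber has $q^l$ opposites. By the Schur test, the two
operators differ by at most $C/q$. Commuting the factors, we obtain
\[
\Bigl\|E_S-\prod_{i\notin S}e_i\Bigr\|\le Cq^{-1/2}.
\]
Applying this to $S$, $T$ and $S\cap T$ gives $\|E_SE_T-E_{S\cap T}\|\le Cq^{-1/2}=:\lambda$,
which is (i).

(ii)\enspace
Fix a face of type $S$ and a vector $\xi$. On the residue of this face, let $f$ and $g$ be the
Hilbert space valued functions $Y\xi$ and $Y'\xi$ with their means subtracted. By (i),
$|\<f,g\>|\le\lambda\|f\|\|g\|$. Therefore
\[
(1-\lambda^2)\|f\|^2\le\|f-g\|^2\le\|(Y-Y')\xi\|^2,
\]
which proves the operator inequality.

(iii)\enspace
Weight the faces of the connected complex $X_J$ by the numbers of chambers containing them. By
(i), the random walk on each vertex link has second eigenvalue at most $\lambda$. By \cite{Op}, the
random walk on the vertices of $X_J$ then has second eigenvalue at most
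$\lambda/(1-\lambda)\le1/2$. Let $n(x)$ be the value at $x$ of the appropriate $n_j$, and apply
the Poincar\'e inequality to $x\mapsto1_{[0,n(x)]}\in L^2(0,\infty)$. We get
\[
\bE|n(x)-n(x')|\le2\,\bE|n(x)-n(y)|,
\]
where $x,x'$ are independent random vertices and $xy$ is a random edge. Choose the best $x'$ and
put $\bar n:=n(x')$.
\end{proof}

\end{document}
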